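# Complete Criteria for Detecting Ill-Defined Variables from Independent Components

Claude

*Autonomous unpublished manuscript*

Manipulations of an ill-defined aggregate are ambiguous. Casini, Moneta, and Capasso gave a sufficient condition for detecting such a variable among three observed ones. We give necessary and sufficient conditions for any number of observed variables, in acyclic models with arbitrary latent structure whose aggregates are functions of nonaggregates. The conditions determine exactly which sets of variables can be the ill-defined ones, in two settings. In the first, mechanisms are arbitrary, ill-definedness is understood graphically, and one knows which shocks reach which variables. In the second, the model is linear, non-Gaussian, and rank-faithful, and one knows only the observed distribution. The second criterion detects cases that the first cannot, but in that setting finding the least possible number of determinants is NP-hard.

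**1. The Problem of Detection.** Suppose that total cholesterol (TC) is the sum of low-density and high-density lipoproteins (LDL and HDL), and that the two affect health differently. An instruction to lower TC then has no definite consequence, since the outcome depends on which component is lowered (Spirtes and Scheines 2004). The same difficulty affects instrumental variable estimates when the treatment is an aggregate (Tsao et al. 2026). A researcher who has never measured the components would therefore like the data to reveal whether a variable is of this kind.

Casini, Moneta, and Capasso (2021) showed that they sometimes do. Their independent component (IC) representation records which independent shocks reach which variables. Their main result, proposition 2, concerns three variables $X, Y, Z$. Suppose that $X$ and $Z$ are independent, that each depends on $Y$, and that they become dependent given $Y$. If no shock reaches $Y$ alone, then $Y$ is ill-defined. They remark that the argument extends to more determinants, and they add a necessary condition for ill-definedness and a sufficient condition for well-definedness. These conditions leave a gap, and they do not say whether an undecided case could be decided by a better test.

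We close the gap in the two settings described in the abstract. We characterize the sets of variables that can be well-defined together (proposition 3) and the outcomes for which a variable must or may be ill-defined (proposition 4). We also describe the possible numbers of determinants (proposition 5). Whenever our criteria leave a question open, we construct two models that fit the evidence and answer it differently.

The closest later work concerns linear models. Yang et al. (2022, 2024) study noise-free variables that arise from measurement error. Under two strengths of faithfulness, which parallel our two settings, they determine when such a variable can exchange roles with a parent. Their variables are observed, individually measured, or latent roots. We allow any acyclic structure among unmeasured variables, and that structure can be what gives an aggregate away.

Adams, Hansen, and Zhang (2021) characterize when a general latent structure is uniquely identifiable. Dai et al. (2026) characterize distributional equivalence of graphs with arbitrary latent variables and cycles, and show how to traverse an equivalence class. Every variable has a shock in these two works. One could give aggregates fictitious shocks and search the acyclic members of the resulting class, but it may be exponentially large. We give explicit criteria instead. Like Dai et al., we draw on the theory of matroids defined by paths (Mason 1972; Ingleton and Piff 1973). Our proposition 2 and lemmas 1 and 2 adapt that theory, and the moves in lemma 4 are akin to the edge additions and deletions of Dai et al. The contribution lies in propositions 3–6.

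**2. Three Cases the Test Does Not Decide.** In the original example, HDL causes a disease D1, LDL causes a disease D2, and one observes TC, D1, and D2. The test succeeds because the diseases are independent. Consider three variations, with linear mechanisms and generic coefficients.

In the *mediator case*, HDL causes a latent M1 and LDL causes a latent M2. Each mediator causes both diseases. In the *chain case*, HDL causes LDL, and LDL alone is a direct cause of both diseases. In these two cases every shock that reaches TC reaches all three observed variables. The IC representation is then just what it would be if TC were an ordinary common cause with some confounding. We will see that the distribution nonetheless shows TC to be ill-defined.

In the *difference case*, one observes only TC and $\mathrm{DC} = \mathrm{LDL} - \mathrm{HDL}$, where LDL and HDL are independent. Neither observed variable can be shown to be ill-defined, although one can show that at least one of them is. A complete answer must therefore concern sets of variables.

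**3. The Channel Representation.** We use the augmented structural causal models of Casini et al. Each variable in a finite set $\mathbf W$ is a function of its parents in $\mathbf W$ and its own shock. The shocks are independent and the structure is acyclic. An *aggregate* is a deterministic function of at least two members of $\mathbf W$. Thus we do not nest aggregates. Unlike Casini et al., we let aggregates share determinants. Determinants may be observed or latent.

It helps to draw all observed variables alike.

> **Observation graph** The vertices are $\mathbf W$ together with one further sink for each observed variable. These sinks form $\mathbf O$. The members of $\mathbf W$ keep their edges. The parents of a sink $Y$, called its *determinants*, are the arguments of $Y$ if it is an aggregate. Otherwise its single determinant is the member of $\mathbf W$ that it copies. A vertex *reaches* $Y$ if a directed path leads from it to $Y$. Vertices that reach no member of $\mathbf O$ are dropped.

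Since observed variables are distinct, no two sinks have the same single determinant.

> **Ill-defined variables** For distinct $X,Y\in\mathbf O$, $Y$ is *ill-defined for* $X$ if $Y$ has at least two determinants and one of them reaches $X$. It is *ill-defined* if this holds for some $X$, and *well-defined* otherwise.

This is the graphical part of the definition of Casini et al. They also require that $Y$ screen off no common shock from $X$, and they argue that such screening off is a failure of faithfulness. For arbitrary mechanisms we use the graphical notion. For linear non-Gaussian ones, proposition 1 gives conditions under which the extra requirement is automatic.

In a linear model, let $b_{wc}\neq0$ be the coefficient on the edge $w\to c$. For $Y\in\mathbf O$, let $a_Y\in\mathbb R^{\mathbf O}$ be the unit vector of $Y$. For $w\in\mathbf W$, let

$$a_w=\sum_{c\text{ child of }w} b_{wc}\,a_c. \tag{1}$$

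The observed vector is $\sum_w a_wS_w$, where $S_w$ is the shock of $w$. So the $a_w$ are the columns of the mixing matrix. Rank faithfulness (RF) says:

> **(RF)** For every set $T$ of vertices, the dimension of the span of their vectors equals the largest number of vertex-disjoint directed paths from $T$ to $\mathbf O$.

A sink counts as a path of length zero. RF holds for almost all coefficients (Lindström 1973) and is a form of the bottleneck faithfulness of Adams et al. (2021).

> **Compatible models** In the *qualitative setting*, mechanisms are arbitrary. A model is *compatible* with the true one if it has the same IC representation, that is, the same list, with repetitions, of the sets of observed variables reached by each shock. In the *quantitative setting*, all models are linear, satisfy RF, and have nonconstant, non-Gaussian shocks. A model is *compatible* if it has the same observed distribution.

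In the quantitative setting we merge shocks whose columns are proportional. This does not affect ill-definedness (lemma 3). Determinants are counted after merging, so that those which reach nothing but $Y$ count as one. All proofs are in the appendix.

> **Proposition 1: Ambiguity** In the quantitative setting, let $Y$ be ill-defined for $X$. Then some shift in the shocks of two determinants of $Y$ changes $X$ and leaves $Y$ unchanged. If the shocks have everywhere positive densities, no shock $S$ common to $X$ and $Y$ satisfies $S\perp\!\!\!\perp X\mid Y$.

One notion lets us treat both settings together.

> **Channels** The *channel* of $w\in\mathbf W$ is a subspace $F_w$ of $\mathbb R^{\mathbf O}$. In the qualitative setting, it is spanned by the unit vectors of the variables that $w$ reaches. In the quantitative setting, it is spanned by the vectors of the children of $w$. A channel *involves* $X$ if it contains a vector with nonzero $X$-coordinate. We write $\mathcal C(Y)$ for the list, with repetitions, of the channels that contain $a_Y$.

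Qualitative channels merely restate the IC representation. Quantitative channels are defined from the unknown graph, but they too can be recovered. Call a subspace a *flat* if it is spanned by vectors of vertices. Say that a vertex *lies in* a flat $F$ if its vector does, and let $n(F)$ be the number of such vertices. Following Mason (1972), define recursively over flats

$$\alpha(F)=n(F)-\dim F-\sum_{F'\subsetneq F}\alpha(F').$$

> **Proposition 2: Recovery of channels** In the quantitative setting, the observed distribution determines the flats and $\alpha$. In every compatible model, each flat $F$ is the channel of exactly $\alpha(F)$ vertices.

The evidence thus fixes the list of channels, although it need not fix which vertex has which.

**4. Identification.** Our criteria use two properties of $\mathcal C(Y)$.

> **Secure and eligible variables** $Y$ is *secure* if $\mathcal C(Y)$ has just one entry, or if no entry involves a variable other than $Y$. It is *eligible* if (a) some entry $F(Y)$ is contained in all the others and (b) $F(Y)$ is spanned by $a_Y$ together with vectors of vertices whose $Y$-coordinate is zero.

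Clause b is automatic in the qualitative setting. There, $Y$ is eligible just in case some shock reaching $Y$ reaches only variables that every other such shock also reaches. We can now state the main result.

> **Proposition 3: Necessary and sufficient condition** In either setting, $\mathbf U\subseteq\mathbf O$ is the set of well-defined variables of some compatible model if and only if (i) $\mathbf U$ contains every secure variable, (ii) every member of $\mathbf U$ is eligible, and (iii) $F(Y)\neq F(Y')$ for all distinct $Y,Y'\in\mathbf U$. Moreover, $Y$ is ill-defined in every compatible model if and only if it is not eligible, and well-defined in every compatible model if and only if it is secure.

Let us apply this, in the quantitative setting, to section 2. In the mediator case, $\mathcal C(\mathrm{TC})$ consists of the planes $\operatorname{span}(a_{\rm TC},a_{\rm M1})$ and $\operatorname{span}(a_{\rm TC},a_{\rm M2})$. They differ, so clause a fails. In the chain case, it consists of $\mathbb R^3$ and the plane $\operatorname{span}(a_{\rm TC},a_{\rm LDL})$. Only TC, LDL, and HDL lie in that plane, and all have nonzero TC-coordinate, so clause b fails. In both cases TC is certainly ill-defined, although it is qualitatively eligible. In the difference case, both variables are eligible, neither is secure, and both have least channel $\mathbb R^2$. The possible sets $\mathbf U$ are therefore $\emptyset$, $\{\mathrm{TC}\}$, and $\{\mathrm{DC}\}$.

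Next we ask which outcomes are affected. Minimality below refers to inclusion.

> **Proposition 4: Ill-definedness for an outcome** In either setting, let $X\ne Y$. (i) $Y$ is ill-defined for $X$ in every compatible model if and only if $Y$ is not eligible and some minimal entry of $\mathcal C(Y)$ involves $X$. (ii) $Y$ is ill-defined for $X$ in some compatible model if and only if $\mathcal C(Y)$ has at least two entries and some entry involves $X$.

The test of Casini et al. is an instance of part i. Under faithfulness, their hypotheses imply that the shocks of $Y$ reach exactly the sets $\{X,Y\}$ and $\{Y,Z\}$. Both are minimal, so $Y$ is ill-defined for $X$ and for $Z$. Their representation omits the shocks of latent variables that are not determinants. This makes no difference to part i, since every minimal entry is the channel of a determinant (lemma 4).

> **Proposition 5: Number of determinants** In either setting, the numbers of determinants that $Y$ has in compatible models are all the integers from a least value $\kappa(Y)$ to the length of $\mathcal C(Y)$. We have $\kappa(Y)=1$ if and only if $Y$ is eligible. The number of distinct minimal entries of $\mathcal C(Y)$ is at most $\kappa(Y)$, with equality in the qualitative setting.

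This also corrects one clause of the earlier test, which concludes that $Y$ has two determinants. Let $Y=H_1+H_2+L$, where $H_1$ and $H_2$ cause $X$ and $L$ causes $Z$. The hypotheses of the test hold, yet there are three determinants. What follows from those hypotheses is that there are at least two.

In the qualitative setting, all the criteria amount to comparing sets. They also cannot be improved by assuming only that total effects do not cancel. If the true model is linear with that property, and no two observed variables are proportional, then the rival models in our proofs have that property and the same observed distribution. RF yields more, at a computational price.

> **Proposition 6: Complexity** Consider the quantitative setting, with $N$ vertices. (i) Given the observation graph, the conditions in propositions 3 and 4 can be checked in polynomial time. (ii) Given the mixing matrix, they can be checked in $N^{O(\Delta)}$ arithmetic operations, if some compatible model has at most $\Delta$ children per vertex. (iii) Without such a bound, no polynomial-time algorithm decides eligibility from a rational mixing matrix, unless NP = RP. (iv) Computing $\kappa(Y)$ is NP-hard, even given the observation graph.

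Thus, from a hypothesized graph, one can tell efficiently whether the distribution would expose an aggregate. One cannot in general tell efficiently how many determinants it would force, unless P = NP.

**5. Conclusion.** In both settings, a variable is demonstrably ill-defined exactly when it is not eligible. The only further constraints are that secure variables are well-defined and that two variables with the same least channel cannot both be well-defined. These results are complete relative to the class of models in section 3. Background knowledge, for instance that no determinant is observed, may settle more. We have not treated feedback, nested aggregates, or estimation from finite samples. For nonlinear mechanisms we have, like Casini et al., taken the IC representation as given.

## Appendix

All paths are directed. In the qualitative setting, we equip the graph with generic linear coefficients, which affects neither reach nor ill-definedness. In both settings, then, $a_w$ has nonzero $X$-coordinate exactly when $w$ reaches $X$. Also, no two rows of the mixing matrix are proportional, since any two sinks can be reached by disjoint edges. Any acyclic system of the form (1) for the same vectors therefore defines an observation graph. With the same shocks, it gives the same observed distribution.

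If a set $C$ meets every path from a vertex $e$ to $\mathbf O$, repeated use of (1) writes $a_e$ as a combination of the vectors of those members of $C$ that are met first on such paths. We call this *expanding* $e$ in $C$.

In lemmas 1–3, $F_w$ is the quantitative channel. For a flat $F$, let $B(F)$ consist of the vertices lying in $F$ that are sinks or have a child not lying in $F$. A path to $\mathbf O$ that starts in $F$ stays in $F$ until it meets $B(F)$, and it does meet $B(F)$. Hence the vectors of $B(F)$ span $F$. Moreover, since $F_w\subseteq F$ implies $a_w\in F$,

$$|B(F)|=n(F)-\#\{w:F_w\subseteq F\}. \tag{2}$$

**Lemma 1.** RF holds if and only if $|B(F)|\le\dim F$ for every flat $F$. In that case the vectors of $B(F)$ are a basis of $F$.

*Proof.* By Menger's theorem, the largest number of disjoint paths from $T$ to $\mathbf O$ is the least size of a set meeting all such paths. By expansion, this size is at least the dimension of the span $F$ of the vectors of $T$. As $B(F)$ meets all these paths, the stated inequality gives RF.

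Conversely, assume RF. Some set $C$ of size $\dim F$ meets all paths to $\mathbf O$ that start in $F$. By expansion and a comparison of dimensions, the vectors of $C$ span exactly $F$. Let $e\notin C$ lie in $F$. Then $e$ is not a sink, and $C$ meets every path from a child of $e$ to $\mathbf O$. So $F_e\subseteq F$. Hence $B(F)\subseteq C$. QED

**Lemma 2.** Let a model satisfy RF, and take a second acyclic system (1) for the same vectors. Suppose that, for some permutation $\pi$ of $\mathbf W$, the new children of each $w$ lie in $F_{\pi(w)}$. Then the new model satisfies RF.

*Proof.* For every flat $F$, at least as many members of $\mathbf W$ as before have all their children in $F$. Apply (2) and lemma 1. QED

**Lemma 3.** Every model of the quantitative setting can be replaced by one with no two proportional columns, the same observed distribution, and the same pairs $(Y,X)$ such that $Y$ is ill-defined for $X$.

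*Proof.* Let a line $F$ contain at least two members of $\mathbf W$. By lemma 1, $B(F)$ is a single vertex $b$. Every other vertex in $F$ has all its children in $F$ and is an ancestor of $b$. If $b\in\mathbf W$, put $v=b$. Otherwise let $v$ be a vertex in $F$ whose only child is $b$.

Write $a_x=\lambda_xa_v$ for the members $x$ of $\mathbf W$ in $F$. Delete all of them except $v$. Redirect each edge from outside $F$ into $x$ to $v$, multiplying its coefficient by $\lambda_x$ and adding up parallel edges. Give $v$ the shock $\sum_x\lambda_xS_x$, which is non-Gaussian by Cramér's theorem.

The graph remains acyclic, and the distribution and the remaining vectors are unchanged. No channel grows, so no set $B(F')$ grows, and RF persists by lemma 1. Reach is therefore unchanged. A deleted vertex can have been a determinant only of a sink $b$. In that case it reached only $b$, and $v$ remains a determinant of $b$. So ill-definedness is unchanged. Repeat for each line. QED

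*Proof of Proposition 1.* Take a path from a determinant of $Y$ to $X$. Let $d$ be the last determinant of $Y$ on it, and let $d'$ be any other determinant. The part of the path from $d$ to $X$ is disjoint from the edge $d'\to Y$. Apply RF to $\{d,d'\}\cup(\mathbf O\setminus\{X,Y\})$. It shows that the minor of the mixing matrix with rows $X,Y$ and columns $d,d'$ is nonzero. This proves the first claim.

Suppose that a common shock $S$ satisfies $S\perp\!\!\!\perp X\mid Y$. Write $Y=\gamma S+U$ and $X=\beta Y+R$, where $\gamma\neq0$ and $U,R$ are combinations of the other shocks. Then $R\perp\!\!\!\perp U\mid Y$. Also $R\perp\!\!\!\perp Y\mid U$, because $S$ is independent of $(U,R)$. For bounded measurable $\varphi$, it follows that $E[\varphi(R)\mid U,Y]=g(U)=h(Y)$ almost surely, for some $g,h$.

Since $S$ has a positive density, the law of $(U,Y)$ has the same null sets as the product of the law of $U$ with Lebesgue measure. So $g(U)$ is almost surely constant, and $R\perp\!\!\!\perp U$. By the Darmois–Skitovich theorem, independent linear combinations of independent variables share no non-Gaussian term (Kagan, Linnik, and Rao 1973, chap. 3). Hence, on all shocks reaching $Y$, the row of $X$ is $\beta$ times the row of $Y$. This contradicts the nonzero minor. QED

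*Proof of Proposition 2.* Suppose that two linear mixtures of independent, nonconstant, non-Gaussian variables have the same distribution, and that neither matrix has zero or proportional columns. Then the matrices agree up to order and scale of columns (Kagan et al. 1973, chap. 10; Eriksson and Koivunen 2004). After relabeling and rescaling $\mathbf W$, all compatible models thus have the same vertices and vectors. By (2) and lemma 1, $\#\{w:F_w\subseteq F\}=n(F)-\dim F$ for every flat. Induction on $\dim F$ gives $\#\{w:F_w=F\}=\alpha(F)$. QED

**Lemma 4.** In either setting, the following hold in each compatible model.

(a) $F_w$ contains the vectors of $w$ and its children, and it involves $X$ exactly when $w$ reaches $X$.

(b) If $a_Y\in F_w$, then $Y$ has a determinant $d$, equal to $w$ or descending from it, with $F_d\subseteq F_w$. In particular, each minimal entry of $\mathcal C(Y)$ is the channel of a determinant.

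(c) Let $d\ne w$ and $F_d\subseteq F_w$, where $w$ is not a descendant of $d$. Add any multiple of the zero vector $a_d-\sum_cb_{dc}a_c$ to the right side of equation (1) for $w$. The result is a compatible model in which each vertex keeps its channel. We call this a *move at $w$ using $d$*.

*Proof.* Part a is immediate. In the qualitative setting, any determinant on a path from $w$ to $Y$ serves for part b. In the quantitative setting, $Y$ belongs to the basis $B(F_w)$. The children of $w$ span $F_w$, so $Y$ occurs when one of them is expanded in that basis. There is therefore a path from $w$ to $Y$ whose vertices before $Y$ lie in $F_w$ and outside $B(F_w)$. The last of them is the required $d$.

For part c, only edges from $w$ to $d$ and to the children of $d$ can change. A new cycle would make $w$ a descendant of $d$, so there is none. All children of $w$ still lie in $F_w$. In the qualitative setting, no vertex can therefore reach more variables than before. None reaches fewer, as its vector is unchanged. In the quantitative setting, lemma 2 gives compatibility. No channel grows, and the list of channels is fixed by proposition 2, so none changes. QED

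Suppose that $a_Y\in F_w$ and $w$ is not a determinant of $Y$. Choose $d$ as in lemma 4b and make a move with a sufficiently small nonzero multiple. This *small move* deletes no edge and adds $w$, and no other vertex, to the determinants of $Y$.

*Proof of Proposition 3.* For necessity, let $\mathbf U$ be the set of well-defined variables of a compatible model. Each determinant of $Y$ contributes an entry to $\mathcal C(Y)$. So a secure variable has only one determinant or has none that reaches another variable. This gives i.

Let $Y\in\mathbf U$. If its determinants reach only $Y$, their channel is the line through $a_Y$, and $Y$ is eligible. Otherwise $Y$ has a single determinant $h$. By lemma 4b, $F_h$ is contained in every entry of $\mathcal C(Y)$. By acyclicity, no child of $h$ other than $Y$ reaches $Y$. So clause b holds as well, and ii follows.

Suppose that distinct $Y,Y'\in\mathbf U$ have $F(Y)=F(Y')$. This space is not a line, so they have single determinants $h,h'$, both with this channel. By lemma 4b, each of $h,h'$ equals or descends from the other. Hence $h=h'$, which is impossible for distinct observed variables. This gives iii.

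For sufficiency, we transform the true model in two steps.

*Step 1: Give each $Y\in\mathbf U$ a single determinant.* Put $F=F(Y)$ and choose $w$ with $F_w=F$. Among $w$ and its descendants, choose a determinant $h$ of $Y$ from which no other determinant of $Y$ descends. We claim that $F_h=F$. Since $F$ is least, it suffices to show $F_h\subseteq F$, which is clear in the qualitative setting.

In the quantitative setting, $F$ is spanned by $a_Y$ and vectors of vertices that do not reach $Y$. Expanding these in the basis $B(F)$ uses only vertices that do not reach $Y$. So no member of $B(F)$ other than $Y$ reaches $Y$. A path from $w$ to $h$ therefore avoids $B(F)$. It follows that $h$ lies in $F$ and outside $B(F)$, which proves the claim.

Every other determinant $d$ of $Y$ has $F_h\subseteq F_d$ and does not descend from $h$. Make the move at $d$ using $h$ with multiple $b_{dY}/b_{hY}$. It deletes $d\to Y$ and leaves the descendants of $h$ unchanged. After all these moves, $h$ is the only determinant of $Y$.

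Suppose that $Y'\in\mathbf U$ was treated earlier. Its single determinant has channel $F(Y')\ne F$, so it is not $h$. Thus $Y'$ is not a child of $h$, and its incoming edge is untouched.

*Step 2: Make each $Y\notin\mathbf U$ ill-defined.* Suppose that $Y$ is currently well-defined. By i, it is not secure. If a determinant of $Y$ reaches another variable, it is the only determinant, and we choose any other $w$ with $a_Y\in F_w$. Otherwise we choose $w$ with $a_Y\in F_w$ that reaches another variable. A small move at $w$, using a determinant $d$ of $Y$, makes $Y$ ill-defined.

No member of $\mathbf U$ is a child of $d$. Indeed, either $d$ reaches only $Y$, or $d$ was the single determinant of $Y$ and so cannot have been the single determinant of another sink. Members of $\mathbf U$ therefore keep their single determinants. Ill-defined variables stay ill-defined, since no edge is lost and reach is unchanged. Repeating this yields the required model.

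Finally, step 1 applied to one eligible variable makes it well-defined, and step 2 applied to one insecure variable makes it ill-defined. Together with necessity, this proves the last sentence of the proposition. QED

*Proof of Proposition 4.* (i) If $Y$ is not eligible, it has at least two determinants in every compatible model. If a minimal entry involves $X$, some determinant reaches $X$, by lemma 4b. Conversely, an eligible $Y$ is well-defined in some compatible model.

It remains to treat the case in which no minimal entry involves $X$. Let a determinant $w$ reach $X$. Its channel contains a minimal entry, which is $F_d$ for a determinant $d$. As $d$ does not reach $X$, the vertex $w$ neither equals $d$ nor descends from it. A move at $w$ using $d$ deletes $w\to Y$ and creates no determinant of $Y$. Repeat until no determinant reaches $X$.

(ii) Necessity follows from lemma 4a. For sufficiency, use small moves to make every $w$ with $a_Y\in F_w$ a determinant. QED

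*Proof of Proposition 5.* The length of $\mathcal C(Y)$ bounds the number of determinants. Starting from a model that attains $\kappa(Y)$, small moves add one determinant at a time up to that bound. The claim about $\kappa(Y)=1$ follows from proposition 3 and step 1 of its proof. The lower bound follows from lemma 4b.

In the qualitative setting, suppose that distinct determinants $d,w$ have $F_d\subseteq F_w$. If $w$ does not descend from $d$, a move deletes $w\to Y$. If it does, then $F_w=F_d$, and a move at $d$ using $w$ deletes $d\to Y$. Eventually the channels of the determinants are pairwise incomparable. They include every minimal entry, so they are exactly the distinct minimal entries. QED

*Proof of Proposition 6.* (i) By RF, the dimension spanned by any set of vertices is a maximum flow. This decides membership in channels, inclusion between channels, and clause b.

(ii) All channels have dimension at most $\Delta$. It suffices to run the recursion for $\alpha$ over the $N^{O(\Delta)}$ flats of at most that dimension.

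(iii) If satisfiability can be decided in polynomial time for formulas with at most one solution, then NP = RP (Valiant and Vazirani 1986). The standard reductions to subset sum preserve the number of solutions. So take positive integers $u_1,\dots,u_k,t$, with $k\ge2$, such that at most one subset of the $u_i$ sums to $t$. We use a variant of the moment curve familiar from degeneracy testing (Khachiyan 1995; Erickson 1999).

Put $K=1+t+\sum_iu_i$. Label $2k$ vertices $\mathbf W$ by the numbers $3^iK$ and $3^iK+u_i$. Label $Y$ by $-t-K\sum_i3^i$. Give $k$ further sinks distinct integer labels larger than the absolute values of all these. To the label $s$ assign the vector $(1,s,\dots,s^{k-1},s^{k+1})$.

Any $k$ of these vectors are independent. The determinant of $k+1$ of them is a Vandermonde determinant times the sum of their labels. A set with sum zero must contain $Y$ and no other sink. Reducing modulo $K$, and then comparing digits in base 3, shows that such sets correspond one-to-one to solutions of the subset sum instance. The sinks form a basis, and we change coordinates to make them the unit vectors. Every coordinate of every $a_w$ is nonzero, since replacing one sink by $w$ leaves an independent set.

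If there is no solution, give every $w$ the children $\mathbf O$. Each proper flat has $n(F)=\dim F$, so RF holds by lemma 1. All channels equal $\mathbb R^{\mathbf O}$, and $Y$ is eligible.

If there is a solution, just one proper flat has $n(F)>\dim F$. It is a hyperplane $H$ containing exactly $Y$ and $k$ members of $\mathbf W$. Give one of those members the other $k$ vertices in $H$ as children, and give every other $w$ the children $\mathbf O$. RF again holds by lemma 1. Now $F(Y)=H$ has dimension $k\geq 2$ and contains no vertex with zero $Y$-coordinate, so $Y$ is not eligible. Deciding eligibility thus decides the instance.

(iv) A matching is *uniquely restricted* if it has no alternating cycle. Computing the largest size $\nu$ of such a matching in a bipartite graph is NP-hard (Golumbic, Hirst, and Lewenstein 2001). Let the sides be $\{1,\dots,m\}$ and $\{1,\dots,k\}$, with $k\ge2$. Let $J_i\ne\emptyset$ be the set of neighbors of $i$ on the second side.

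Take sinks $Y,X_1,\dots,X_m,Z_0,\dots,Z_k$, and use generic coefficients on the following edges. Each $r_j$, for $j\le k$, points to every sink. Each $p_i$, for $i\le m$, points to $Y$, to $X_i$, and to $r_j$ for $j\in J_i$. Each $q_i$ points to $Y$ and $p_i$.

We apply RF, routing the $r_j$ to distinct sinks $Z_l$. No two columns are proportional. The channels are $\mathbb R^{\mathbf O}$, taken $k$ times, and $P_i=F_{p_i}$ and $Q_i=F_{q_i}$, taken once each. The plane $Q_i$ contains exactly the vertices $Y,p_i,q_i$. The space $P_i$ has dimension $|J_i|+2$ and contains exactly these vertices, $X_i$, and the $r_j$ with $j\in J_i$. Thus $Q_i$ is minimal and is the only channel properly inside $P_i$. We show that $\kappa(Y)=1+2m-\nu$.

Consider any compatible model. Some member of $\mathbf W$ has only sinks as children. Neither $P_i$ nor $Q_i$ is spanned by unit vectors, so its channel is $\mathbb R^{\mathbf O}$ and it is a determinant of $Y$. By lemma 4b, the vertex with channel $Q_i$ is also a determinant. It is $p_i$ or $q_i$, and the other is its child.

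Suppose that the vertex with channel $P_i$ is not a determinant of $Y$. By lemma 4b, both $p_i$ and $q_i$ are its proper descendants, so it is $r_{j(i)}$ for some $j(i)\in J_i$. Its children span $P_i$, and $Y,p_i,q_i$ supply only two dimensions. Hence its children include every other $r_j$ with $j\in J_i$. The pairs $(i,j(i))$ form a matching, and an alternating cycle would give a directed cycle among the $r_j$. There are therefore at most $\nu$ such indices $i$, and $Y$ has at least $1+m+(m-\nu)$ determinants.

Conversely, take a uniquely restricted matching of size $\nu$, with pairs $(i,j(i))$. Keep the equations of all $q_i$, and of $p_i$ for unmatched $i$. For matched $i$, express the vector of $r_{j(i)}$ through $p_i,q_i,X_i$, and the other $r_j$ with $j\in J_i$. This is possible because $a_Y\in Q_i=\operatorname{span}(a_{p_i},a_{q_i})$ and the edge $p_i\to r_{j(i)}$ has a nonzero coefficient.

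There remain $k$ vertices, namely the unmatched $r_j$ and the matched $p_i$. Express one of them, $z$, through $\mathbf O$. Express the others through $z$ and $\mathbf O\setminus\{Y\}$, which is possible because $a_z$ has nonzero $Y$-coordinate. A directed cycle could run only through matched $r_j$ and would give an alternating cycle, so there is none.

Assign $P_i$ to $r_{j(i)}$ for matched $i$, assign $\mathbb R^{\mathbf O}$ to the $k$ remaining vertices, and let the rest keep their channels. Lemma 2 shows that the new model is compatible. The determinants of $Y$ are among $z$, the $q_i$, and the unmatched $p_i$. There are at most $1+2m-\nu$ of them. QED
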